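# On the Approximability of Sub-Tree Scheduling with Power-Law Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-tree scheduling problem asks for a minimum-weight partition of $n$ sensors into $s$ non-empty trees, one per time slot, under slot-dependent edge weights. Barbato and Bianchessi proved it **NP**-hard. We determine how well it can be approximated when the graph is complete and each weight is the $\alpha$-th power of a slot-dependent distance, for a constant $\alpha\ge1$. Assume $\mathbf P\ne\mathbf{NP}$. For fixed $s$, the best polynomial-time ratio is $\Theta(s^\alpha)$. The lower bound holds for sensors in the plane, whereas on a line the ratio is bounded independently of $s$. When $s$ is part of the input, no finite ratio is possible, even on a line. If one sensor of each tree is then prescribed, the best ratio is $\Theta(\log^\alpha n)$. In that case, on a line, ratio $(1-\varepsilon)(\ln n)^\alpha$ is impossible and a randomized algorithm attains $(1+\varepsilon)(\ln n)^\alpha$. Hidden constants depend only on $\alpha$.

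## 1 Introduction

A wireless sensor network can balance its energy use by letting groups of sensors work in turn. In the *sub-tree scheduling problem for wireless sensor networks with partial coverage* (STSWSN-PC) of Adasme (2019), we are given a graph $G=(V,E)$ on $n$ sensors, a number $s\le n$ of time slots, and weights $w^1,\dots,w^s\in\mathbb R_+^E$. We must partition $V$ into non-empty trees $T_1,\dots,T_s$ so as to minimize $\sum_i w^i(T_i)$. We denote the minimum by $\mathrm{OPT}$.

Barbato and Bianchessi (2023) showed that the STSWSN-PC is **NP**-hard, both when $s$ is part of the input and for each fixed $s\ge2$. Their reductions use weights with no geometric meaning, and they do not study approximation. The weights, however, represent transmission power, which is usually modelled as distance raised to a *path-loss exponent* $\alpha$. We ask how far the two hardness results can be strengthened in this model.

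Fix a real $\alpha\ge1$. Throughout, $G$ is complete and $w^i(uv)=d_i(u,v)^\alpha$, where each $d_i$ is a metric on $V$ in which distinct sensors may be at distance zero. An instance is *on a line*, or *in the plane*, if each $d_i$ is the Euclidean distance between positions that the sensors take there during slot $i$. In a *rooted* instance, distinct sensors $r_1,\dots,r_s$ are given and $T_i$ must contain $r_i$. The table gives the best polynomial-time approximation ratios, assuming $\mathbf P\neq\mathbf{NP}$.

| | on a line | in the plane, or arbitrary metrics |
|---|---|---|
| $s$ fixed, rooted or not | $O(1)$ | $\Theta(s^\alpha)$ |
| $s$ in the input, rooted | $(1\pm\varepsilon)(\ln n)^\alpha$ (upper bound randomized) | $\Theta(\log^\alpha n)$ |
| $s$ in the input, not rooted | no finite ratio | no finite ratio |

For $\alpha=1$ the problem is a tree analogue of the heterogeneous multi-depot travelling salesman problem, for which Yadlapalli et al. (2012) used threshold rounding. There the orders $s$ and $\log n$ are those familiar from covering problems. Power-law weights were studied for a single tour by Funke et al. (2008) and de Berg et al. (2010), who obtain constant ratios for every $\alpha$. To our knowledge, no approximation threshold was known for the STSWSN-PC.

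The exponent in our thresholds comes from the disjointness of the trees. If $t$ trees must cross the same chain of sensors, each gets about one sensor in $t$, and together they pay $t^\alpha$ times the weight of the chain. Formally, if at most $h$ edges have total length $\ell$, then by convexity their total weight is at least

$$\ell^\alpha/h^{\alpha-1}.\tag{1}$$

In particular, the edge joining the ends of a walk with at most $h$ edges, called its *shortcut*, weighs at most $h^{\alpha-1}$ times as much as the walk.

Sections 2 and 3 prove the lower bounds. Section 4 gives algorithms for arbitrary metrics, and Section 5 gives better ones on a line. All positions in our reductions are integral. Irrational weights are understood to be rounded to a small relative error, which the slack in our bounds absorbs.

## 2 Inapproximability when the number of time slots is not fixed

Without roots, even recognizing a zero optimum is hard. We use $s+1$ copies of a sensor to force one of them into a tree with an edge, in the spirit of the fictitious vertices of Barbato and Bianchessi.

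**Proposition 1.** *When $s$ is part of the input, deciding whether $\mathrm{OPT}=0$ is **NP**-hard for instances on a line.*

*Proof.* Take a CNF formula on $x_1,\dots,x_s$ with no tautological clause, and create $s+1$ sensors per clause. In slot $i$, put the sensors of clauses containing $x_i$ at $0$ and those of clauses containing $\neg x_i$ at $1$. Put the others at distinct integers greater than $1$.

Given a satisfying assignment, give each sensor to a slot whose variable satisfies its clause. The sensors of each slot then coincide, so the weight is zero. Fill any empty slot by detaching a leaf from another tree.

Conversely, in a solution of weight zero each tree lies at a single point. Set $x_i$ true if and only if $T_i$ lies at $0$. Every clause has a sensor in some tree $T_i$ with at least two vertices. This tree lies at $0$ or $1$, so $x_i$ satisfies the clause. ∎

We turn to rooted instances. For every $\delta>0$, it is **NP**-hard to approximate a minimum dominating set of an $N$-vertex graph within $(1-\delta)\ln N$ (Dinur and Steurer, 2014; see Chlebík and Chlebíková, 2008, for the passage from set cover to domination).

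Let $H$ be a graph on a set $X$ of $N$ vertices. Let $k$ and $1/\delta$ be positive integers, and put $L=N/\delta$. We build an instance $I_k$ with a slot $(x,h)$ for each $x\in X$ and $h\in\{1,\dots,k\}$. Its sensors are a root for each slot, a *client* for each vertex of $H$, and $k$ groups of $L-1$ *relays*. Thus $n=Nk+N+k(L-1)$. Put $\Lambda=kLn^{\lceil\alpha\rceil}$. In slot $(x,h)$:

- the relays of group $h$ are at $1,2,\dots,L-1$;
- the clients of $x$ and of its neighbours are at $L$, and the other clients are at $-\Lambda$;
- all remaining sensors are at $0$.

**Lemma 1.** *If $H$ has a dominating set of size $k$, then $I_k$ has $\mathrm{OPT}\le kL$. Any solution of $I_k$ of weight $W<\Lambda$ yields a dominating set of size at most $(1+\delta)\,k\,\big(W/(kL)\big)^{1/\alpha}$.*

*Proof.* Let $\{x_1,\dots,x_k\}$ be dominating. Give group $h$ to slot $(x_h,h)$, and give each client to a slot $(x_h,h)$ in which it is at $L$. These $k$ trees weigh at most $L$ each. Every other slot takes only its root.

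Now let $W<\Lambda$. No tree contains a sensor at $-\Lambda$, since its root is at $0$. Let $t\le N$ be the number of trees containing a client. The first coordinates of their slots form a dominating set of size at most $t$.

Each of these trees contains a path from position $0$ to position $L$ whose internal vertices are relays. The $t$ paths are disjoint, so they have at most $t+k(L-1)\le(1+\delta)kL$ edges in total. Their total length is at least $tL$. By (1),

$$W\ge\frac{(tL)^\alpha}{((1+\delta)kL)^{\alpha-1}}\ge kL\left(\frac{t}{(1+\delta)k}\right)^{\alpha}.\qquad∎$$

**Proposition 2.** *For every $\varepsilon\in(0,1)$, rooted instances on a line, with $s$ part of the input, cannot be approximated within $(1-\varepsilon)(\ln n)^\alpha$ in polynomial time unless $\mathbf P=\mathbf{NP}$.*

*Proof.* Suppose such an algorithm exists. Choose $\delta$ with $(1+\delta)(1+2\delta)(1-\varepsilon)^{1/\alpha}\le1-\delta$. Given $H$, run the algorithm on $I_k$ for every $k\le N^\delta$, and also run the greedy algorithm for domination. Return the smallest dominating set found.

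Let $\kappa$ be the domination number, and let $N$ be large. Greedy uses at most $\kappa(\ln(N/\kappa)+2)$ vertices. If $\kappa>N^\delta$, its ratio is at most $(1-\delta)\ln N+2$.

Otherwise consider $k=\kappa$. Here $n\le(2+1/\delta)N^{1+\delta}$, so $\ln n\le(1+2\delta)\ln N$. The solution found weighs at most $(1-\varepsilon)(\ln n)^\alpha kL<\Lambda$. Lemma 1 then gives a dominating set of size at most $(1-\delta)\kappa\ln N$.

In both cases the ratio is at most $(1-\delta/2)\ln N$. ∎

By Markov's inequality and repetition, the same bound holds for the expected ratio of a randomized algorithm unless $\mathbf{NP}=\mathbf{RP}$.

## 3 Inapproximability when the number of time slots is fixed

The previous reduction uses a separate slot for every choice. With $s$ fixed, each slot must make many choices, and we use the second dimension to lay them side by side.

Fix $s\ge5$ and put $k=\lceil s/2\rceil$. Dinur et al. (2005) proved that, for all $k\ge3$ and $\eta>0$, it is **NP**-hard to distinguish $k$-uniform hypergraphs with a vertex cover of relative size at most $\frac1{k-1}+\eta$ from those whose covers all have relative size at least $1-\eta$. (As they note, vertex weights are removed by duplication.) So, for a $k$-uniform hypergraph on a set $X$ of $N$ vertices, it is **NP**-hard to distinguish between two cases:

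- **(a)** some vertex cover has at most $2N/k$ vertices;
- **(b)** every vertex cover has at least $N/2$ vertices.

We give every slot its own copy of $X$, as in the reduction of Guruswami and Saket (2010) for multipartite hypergraphs. We then make the copies compete for relays on a comb.

Put $B=N^s$ and $\Lambda=2Bs^{\lceil\alpha\rceil+2}$. The comb has one *tooth* for each tuple $b=(b_1,\dots,b_s)\in X^s$. The $j$-th tooth, for $1\le j\le B$, is the segment from $(2sj,0)$ to $(2sj,2s^2)$. Its $s$ points at heights $2s,4s,\dots,2s^2$ are its *sites*.

A *request* consists of a hyperedge $e$, an injection $\varphi:e\to\{1,\dots,s\}$, and, for each $v\in e$, a site $p_v$ on a tooth $b$ with $b_{\varphi(v)}=v$. The instance $I^\star$ has three kinds of sensors:

- There are $s$ *spine sensors* at each integer point $(x,0)$ with $0\le x\le2sB$. They never move.
- There is one *relay* at each integer point of positive height on each tooth. Relays never move.
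- There are $s+1$ *clients* for each request. In slot $\varphi(v)$ they are at $p_v$. In the remaining slots they are *parked*: with all clients numbered $1,2,\dots$, client $c$ is at $(0,-c\Lambda)$.

Since $s$ is fixed, $I^\star$ has polynomial size.

**Lemma 2.** *In case (a), $\mathrm{OPT}<3s^2B(\alpha+4)^\alpha$.*

*Proof.* Let $C$ be a vertex cover with $|C|\le2N/k$. Call slot $i$ *active* on tooth $b$ if $b_i\in C$, and let $t_b$ be the number of such slots. If $t_b=0$, declare slot $1$ active on $b$. Put $\tau_b=\max\{1,t_b\}$.

Deal the relays of each tooth cyclically, from bottom to top, among its active slots. Give every slot one spine sensor at each point of the spine. Give the clients of each request to a slot $\varphi(v)$ with $v\in e\cap C$. This slot is active on the tooth of $p_v$.

The tree $T_i$ consists of a path along the spine and, on each tooth where $i$ is active, a path from the foot through its sensors in order of height. The spine path weighs $2sB$. A path on tooth $b$ has length at most $2s^2$ and edges of length at most $\tau_b$, so it weighs at most $2s^2\tau_b^{\alpha-1}$. Hence

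$$\mathrm{OPT}\le2s^2B+2s^2\sum_b\tau_b^\alpha\le2s^2B\,(2+\mathbb E\,t^\alpha),$$

where $t=t_b$ for a uniformly random $b$.

The variable $t$ is binomial with mean $\mu=s|C|/N\le4$. For every integer $a\ge2$ it satisfies $\mathbb E\,t^a\le\mu\,\mathbb E(t+1)^{a-1}$. Induction and Minkowski's inequality give $\|t\|_a\le\mu+a-1$ for all integers $a\ge1$. Taking $a=\lceil\alpha\rceil$ yields $\mathbb E\,t^\alpha\le(\alpha+4)^\alpha$. The claim follows because $(\alpha+4)^\alpha\ge5$. ∎

**Lemma 3.** *In case (b), $\mathrm{OPT}\ge\frac32s^2B(s/12)^\alpha$.*

*Proof.* Consider a solution of weight $W$. We may assume $W<\Lambda$, so no tree has an edge at a parked client. Say that slot $i$ *serves* a tooth if $T_i$ has a sensor at each site of that tooth. Say that $i$ is *full* for $v\in X$ if it serves every tooth $b$ with $b_i=v$.

We claim that the vertices with more than $s-k$ full slots form a vertex cover. Otherwise, there is a hyperedge $e$ each of whose $k$ vertices has at least $k$ slots that are not full. Choose distinct such slots $\varphi(v)$, for $v\in e$. For each $v$, choose a site $p_v$ that lies on a tooth $b$ with $b_{\varphi(v)}=v$ and holds no sensor of $T_{\varphi(v)}$. These choices form a request. One of its $s+1$ clients belongs to a tree with an edge, and so is not parked in that tree's slot. It therefore belongs to some $T_{\varphi(v)}$ and lies at $p_v$, a contradiction.

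By (b), at least $(N/2)(s-k+1)\ge Ns/4$ pairs $(v,i)$ have $i$ full for $v$. Each gives $B/N$ teeth served by $i$. Let $U$ be the number of pairs $(p,i)$ such that slot $i$ serves the tooth of site $p$. Then

$$s^2B/4\le U\le s^2B.$$

Let $D_p$ be the open disk of radius $s$ around site $p$. These disks are pairwise disjoint. In every slot, the only sensors in $D_p\setminus\{p\}$ are at most $2s-2$ relays.

For each of the $U$ pairs $(p,i)$, the tree $T_i$ has a sensor at $p$ and another outside $D_p$. It thus contains a path from $p$ to the outside of $D_p$ whose internal vertices are relays in $D_p\setminus\{p\}$. Each relay belongs to one tree and at most one disk, so it is internal to at most one of these paths.

Counted with multiplicity, the paths therefore have at most $U+(2s-2)sB\le3s^2B$ edges. Their total length is at least $sU\ge s^3B/4$. Every edge of the path for $(p,i)$ has an endpoint in $D_p$, so no edge is counted more than twice. By (1),

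$$2W\ge\frac{(s^3B/4)^\alpha}{(3s^2B)^{\alpha-1}}=3s^2B\,(s/12)^\alpha.\qquad∎$$

Lemma 2 still holds if the $s$ spine sensors at the origin are prescribed as roots. Dividing the two bounds gives the following.

**Proposition 3.** *For every fixed $s\ge5$, it is **NP**-hard to approximate instances in the plane, rooted or not, within $\big(s/(24(\alpha+4))\big)^\alpha$.*

The constant has not been optimized, and the statement has content only when this ratio exceeds $1$.

## 4 Matching algorithms for arbitrary metrics

We now show that the orders $s^\alpha$ and $\log^\alpha n$ cannot be increased. We first cover the sensors by overlapping trees and then make the trees disjoint.

The first lemma is known. It goes back to Sekanina (1960) and Andreae and Bandelt (1995), and this form appears in de Berg et al. (2010).

**Lemma 4.** *Given a tree $T$ and a vertex $r$ of $T$, one can find a path with vertex set $V(T)$ that starts at $r$ and has $w^i$-weight at most $2\cdot3^{\alpha-1}w^i(T)$.*

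*Proof.* Walk around $T$ depth-first from $r$, using every edge twice. List the vertices of even depth at their first visit and those of odd depth at their last. A visit to an odd vertex that does not list it is followed by a first visit to an even vertex. Consecutive listed vertices are therefore at most three steps apart. Take the shortcuts between them. ∎

We use the following consequence of Hall's theorem. Suppose each set of a family spreads one unit over its elements, and no element receives more than one unit. Then the family has distinct representatives. Cutting paths into blocks and matching the blocks, as below, resembles the rounding of Shmoys and Tardos (1993).

**Lemma 5.** *In a rooted instance, let $F_1,\dots,F_s$ be trees covering $V$ such that $r_i$ lies in $F_i$ only and every sensor lies in at most $C$ of them, where $C$ is an integer. Then one can find a solution of weight at most $2(6C)^{\alpha-1}\sum_iw^i(F_i)$ in polynomial time.*

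*Proof.* Turn each $F_i$ into a path $P_i$ from $r_i$ by Lemma 4. Cut $P_i-r_i$ into blocks of exactly $C$ consecutive vertices, followed by a remainder of fewer than $C$.

Every sensor lies in at most $C$ blocks, so the blocks have distinct representatives. Give each representative to the path of its block. Give every other sensor to any path containing it.

Shortcut each path to the sensors it has received. No shortcut skips a whole block, so each replaces fewer than $2C$ edges. The weight thus grows by a factor of at most $(2C)^{\alpha-1}$. ∎

To find the trees $F_i$, let $V^\circ=V\setminus\{r_1,\dots,r_s\}$. For each slot $i$, take variables $z^i\ge0$ on the arcs of the complete digraph on $V^\circ\cup\{r_i\}$, and write $x^i_v=z^i(\delta^-(v))$. We minimize $\sum_iw^i\cdot z^i$ subject to

$$\begin{aligned}
\textstyle\sum_ix^i_v&=1&&\text{for all }v\in V^\circ,\\
z^i(\delta^+(v))&\le x^i_v&&\text{for all }i\text{ and }v\in V^\circ,\\
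z^i(\delta^-(S))&\ge x^i_v&&\text{for all }i\text{ and }v\in S\subseteq V^\circ.
\end{aligned}$$

Separation is a minimum cut problem, so the program is solvable in polynomial time. Applying Lemma 4 to an optimal solution shows that its value $Z$ satisfies

$$Z\le2\cdot3^{\alpha-1}\,\mathrm{OPT}.\tag{2}$$

We need two published rounding results.

1. Let $y\ge0$ give capacity at least $1$ to every cut that separates a set of terminals in an undirected graph with weights $w\ge0$. Then a Steiner tree of weight at most $2\,w\cdot y$ can be found in polynomial time (Goemans and Williamson, 1995).
2. Let $z\ge0$ be rational arc capacities with $z(\delta^-(v))\ge z(\delta^+(v))$ for every vertex $v$ other than a root $r$. Let $\lambda_v$ be the minimum capacity of an $r$–$v$ cut. Then one can compute in polynomial time an explicit distribution on arborescences rooted at $r$, not necessarily spanning, that contains each arc $a$ with probability at most $z_a$ and each vertex $v$ with probability at least $\min\{1,\lambda_v\}$ (Bang-Jensen et al., 1995; Post and Swamy, 2015).

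**Proposition 4.** *Rooted instances can be approximated within $(18\min\{s,3R\})^\alpha$ in deterministic polynomial time, where $R=\lceil2\ln(4n)\rceil$.*

*Proof.* We run two algorithms and keep the better solution.

For the first, let $A_i=\{v\in V^\circ:x^i_v\ge1/s\}$. These sets cover $V^\circ$. With orientations ignored, $sz^i$ satisfies the hypothesis of result 1 for the terminals $A_i\cup\{r_i\}$. We obtain trees $F_i$ of total weight at most $2sZ$. Lemma 5 with $C=s$, together with (2), gives ratio $8s(18s)^{\alpha-1}\le(18s)^\alpha$.

For the second, apply result 2 to each $z^i$. A sensor $v\in V^\circ$ appears with probability exactly $x^i_v$, since $\lambda_v=x^i_v$ and its entering arcs have total capacity $x^i_v$. Draw $R$ arborescences independently for each slot. Let $W$ be their total weight, and let $\ell_v$ be the number containing $v$.

Then $\mathbb E\,W\le RZ$, and $\ell_v$ is a sum of independent Bernoulli variables with mean $R$. Hence $\mathbb E\,2^{-\ell_v}\le e^{-R/2}$ and $\mathbb E\,2^{\ell_v-3R}\le(e/8)^R\le e^{-R}$. Consequently

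$$\Phi=\frac{W}{4RZ}+\sum_{v\in V^\circ}\big(2^{-\ell_v}+2^{\ell_v-3R}\big)$$

has expectation at most $3/4$. (If $Z=0$, then $W=0$ and we omit the first term.)

Each term is a sum or product over the independent draws. The method of conditional expectations therefore finds an outcome with $\Phi<1$. In that outcome $W\le4RZ$ and $1\le\ell_v<3R$ for all $v\in V^\circ$.

Let $F_i$ be a spanning tree of the union of the arborescences of slot $i$. Lemma 5 with $C=3R$, together with (2), gives ratio $16R(54R)^{\alpha-1}\le(54R)^\alpha$. ∎

For fixed $s$ we can try all of the at most $n^s$ choices of roots. Propositions 2–4 thus give the following.

**Corollary 1.** *Assume $\mathbf P\ne\mathbf{NP}$. In the plane, and for arbitrary metrics, the best polynomial-time ratio is $\Theta(s^\alpha)$ for fixed $s$. For rooted instances with $s$ part of the input, it is $\Theta(\log^\alpha n)$.*

## 5 Structured inputs: sensors on a line

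In each slot, order the sensors by position, breaking ties in a fixed way. A minimum spanning tree of any set of sensors is then the path visiting them in order. Inserting a sensor between two consecutive ones does not increase its weight, because $a^\alpha+b^\alpha\le(a+b)^\alpha$.

Our first result shows that the second dimension in Proposition 3 is necessary.

**Proposition 5.** *There is a constant $K_\alpha$ such that, for every fixed $s$, instances on a line, rooted or not, can be approximated within $K_\alpha$ in deterministic polynomial time.*

*Proof.* Guess the first and last sensors $a_i,b_i$ of each tree of an optimal solution. The $s$ intervals from $a_i$ to $b_i$ cover $V$.

For each $i$, find a distribution on increasing paths from $a_i$ to $b_i$, required to pass through $r_i$ in the rooted case. Require every sensor to lie on at most one path in expectation, and minimize the total expected weight. This is a linear program over unit flows in acyclic digraphs, and its value is at most $\mathrm{OPT}$.

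Draw paths $P_1,\dots,P_s$ independently. Give each sensor lying on some path to one of those paths, uniformly and independently, and take shortcuts. The sensors $a_i$, $b_i$ and $r_i$ lie only on $P_i$, so it keeps them. Finally, insert each remaining sensor in a slot whose interval contains it. This adds no weight.

Condition on $P_i$. For an edge $e$ of $P_i$, let $g_e$ be the number of edges replaced by the shortcut spanning $e$. Slot $i$ pays at most $\sum_eg_e^{\alpha-1}w^i(e)$. It therefore suffices to bound $\mathbb E\,g_e^{\alpha-1}$ in terms of $\alpha$.

If $g_e\ge2m$, then $P_i$ loses all of the $m$ vertices just before $e$, or all of the $m$ just after it. Let $M$ be one of these two sets. Let $Y_v$ count the other paths through $v$, and let $Y$ be the average of $Y_v$ over $M$. Given all paths, convexity shows that $M$ is lost with probability

$$\prod_{v\in M}\Big(1-\frac1{1+Y_v}\Big)\le\exp\Big(-\frac m{1+Y}\Big).$$

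Now $Y=\sum_{j\ne i}|V(P_j)\cap M|/m$ is a sum of independent variables in $[0,1]$, and $\mathbb E\,Y\le1$. Thus $\mathbb E\,e^Y\le e^2$, and $\Pr[Y>\sqrt m]\le e^{2-\sqrt m}$. It follows that

$$\Pr[g_e\ge2m]\le2\big(e^{2-\sqrt m}+e^{-\sqrt m/2}\big),$$

which bounds every moment of $g_e$.

To derandomize, decompose each flow into polynomially many paths and try all $s$-tuples. For a given tuple, the expected weight of the shortcuts is a sum, over pairs of vertices on a path, of explicit products of probabilities. The sensors can therefore be assigned by conditional expectations. ∎

Our second result shows that Proposition 2 is sharp, including its leading constant.

**Proposition 6.** *For every $\varepsilon>0$, a randomized polynomial-time algorithm has expected ratio at most $(1+\varepsilon)(\ln n)^\alpha$ on rooted instances on a line, for all sufficiently large $n$ and any $s$.*

*Proof.* Each optimal tree may be taken to consist of two monotone paths leaving its root, possibly trivial. For each slot and each direction, find a distribution on monotone paths that start at $r_i$ and avoid the other roots. Require every sensor of $V^\circ$ to lie on exactly one path in expectation, and minimize the total expected weight. This is again a flow program, of value $Z\le\mathrm{OPT}$.

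Put $R=\lceil\ln n+\ln\ln n\rceil$ and draw $R$ paths independently from each distribution. Let $\mathcal G$ be the event that every sensor of $V^\circ$ lies on at least one and at most $3R$ drawn paths. A given sensor violates each of these bounds with probability at most $e^{-R}$, so $\mathcal G$ fails with probability at most $2/\ln n$. If it fails, use Proposition 4. This contributes $o(\ln^\alpha n)\,\mathrm{OPT}$ to the expectation.

Fix $\delta\in(0,1/3)$, and put

$$m=\lceil\delta R\rceil,\qquad q=\lceil(1+3\delta)R\rceil,\qquad D=\lceil3R/\delta\rceil.$$

On each drawn path, number the non-root vertices consecutively and choose an independent uniform offset modulo $q$. A *window* is a run of $m$ of these vertices whose first number is congruent to the offset. Also cut these vertices into *blocks* of exactly $D$, followed by a shorter remainder.

Call a sensor *crowded* if it lies in more than $(1-\delta)m$ windows. The number of windows containing it is a sum of independent Bernoulli variables, with mean at most $Rm/q\le m/(1+3\delta)$. Since $(1-\delta)(1+3\delta)\ge1+\delta$, Chernoff's bound shows that, for large $n$, it is crowded with probability at most $e^{-cR}$, where $c=c(\delta)>0$. We may choose $c$ so that this also holds conditionally on any one drawn path, which contributes at most one window.

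Suppose $\mathcal G$ holds. Let each block, and each window with no crowded sensor, spread one unit evenly over its vertices. A sensor receives at most $3R/D+(1-\delta)\le1$, so these sets have distinct representatives. Give each representative to the corresponding path, give every other sensor of $V^\circ$ to any path containing it, and take shortcuts. The resulting paths of slot $i$ meet only at $r_i$, so they form a tree.

Condition on a drawn path $P$, and let $e$ be one of its edges. Define $g_e$ as in the previous proof, with $g_e=1$ if $e$ lies beyond the last sensor kept. The blocks ensure that $g_e\le2D$ on $\mathcal G$.

If $g_e\ge q+m$, the shortcut skips a run of $q+m-1$ vertices that includes an endpoint of $e$. Such a run contains a whole window. That window has no representative, so it contains a crowded sensor. This sensor is among the at most $2(q+m)$ vertices of $P$ nearest to $e$. Hence, for large $n$,

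$$\mathbb E\big[\mathbf 1_{\mathcal G}\,g_e^{\alpha-1}\mid P\big]\le(q+m)^{\alpha-1}+2(q+m)e^{-cR}(2D)^{\alpha-1}\le((1+5\delta)R)^{\alpha-1}+o(1).$$

The drawn paths have expected total weight $RZ$. The solution therefore has expected weight at most $(1+o(1))(1+5\delta)^{\alpha-1}(\ln n)^\alpha\,\mathrm{OPT}$. Choosing $\delta$ small enough completes the proof. ∎

Two questions remain open. $(i)$ What are the leading constants of the thresholds $\Theta(s^\alpha)$ and $\Theta(\log^\alpha n)$ in the plane? $(ii)$ For fixed $s$ and $\alpha>1$, do instances on a line admit a polynomial-time approximation scheme?

## References

- P. Adasme (2019). Optimal sub-tree scheduling for wireless sensor networks with partial coverage. *Computer Standards & Interfaces* 61.
- T. Andreae and H.-J. Bandelt (1995). Performance guarantees for approximation algorithms depending on parametrized triangle inequalities. *SIAM J. Discrete Math.* 8.
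- J. Bang-Jensen, A. Frank and B. Jackson (1995). Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* 8.
- M. Barbato and N. Bianchessi (2023). On the complexity of sub-tree scheduling for wireless sensor networks with partial coverage. arXiv:2301.00739.
- M. de Berg, F. van Nijnatten, R. Sitters, G. J. Woeginger and A. Wolff (2010). The traveling salesman problem under squared Euclidean distances. *STACS*; arXiv:1001.0236.
- M. Chlebík and J. Chlebíková (2008). Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation* 206.
- I. Dinur, V. Guruswami, S. Khot and O. Regev (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34; arXiv:cs/0304026.
- I. Dinur and D. Steurer (2014). Analytical approach to parallel repetition. *STOC*.
- S. Funke, S. Laue, R. Naujoks and Z. Lotker (2008). Power assignment problems in wireless communication. *DCOSS*.
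- M. X. Goemans and D. P. Williamson (1995). A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24.
- V. Guruswami and R. Saket (2010). On the inapproximability of vertex cover on $k$-partite $k$-uniform hypergraphs. *ICALP*.
- I. Post and C. Swamy (2015). Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. *SODA*.
- M. Sekanina (1960). On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno* 412.
- D. B. Shmoys and É. Tardos (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.
- S. Yadlapalli, S. Rathinam and S. Darbha (2012). 3-approximation algorithm for a two depot, heterogeneous traveling salesman problem. *Optimization Letters* 6.
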